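# THE PRICE OF LEAST SQUARES IN HYPERBOLIC REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A hyperbolic Transformer can be trained as a regressor by mapping its labels to the tangent space at the origin and minimizing the Euclidean squared error there. We ask how much geodesic risk this costs when labels approach the boundary of the Poincaré ball, and whether another encoding costs less. For labels in a ball of radius $R$ in $d$-dimensional hyperbolic space, let $\Lambda_k(R)$ be the smallest worst-case ratio of geodesic risk to Bayes risk that least squares with $k$ outputs can achieve, over all encoders and decoders. We prove that $\log\Lambda_k(R)\sim(d-1)R/k$ whenever $d\le k=o(R)$. The ratio stays bounded exactly when $k$ is at least of order $R$, and it tends to one exactly when $k/R\to\infty$. The logarithmic map has ratio $e^{(1+o(1))R}$, so it is exponentially worse than the best chart with the same number of outputs. The optimal exponent is attained by repeated folding when $k$ is fixed and by Gray codes when $k$ grows.

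## 1 INTRODUCTION

Hyperbolic networks represent hierarchical data in the Poincaré ball and do much of their computation in a tangent space [10]. A recent study of hyperbolic Transformers [3] treats the labels in the same way. It trains by least squares on $\log_0^c(Y)$, and its population target is the *Hyperbolic Regression Function* (HRF)

$$f_\rho(x)=\exp_0^c\big(\mathbb E[\log_0^c(Y)\mid X=x]\big).$$

Its truncation level $M_t$ tends to the radius $1/\sqrt c$ of the ball as the sample size $t$ grows.

In [3, Eq. (9) and Lemma 4], the tangent loss is identified with the squared geodesic loss. The two differ in every dimension $d\ge2$, and near the boundary the difference is large (Section 3.1). The reduction to least squares is still attractive, because it makes Euclidean training methods and regression theory available. Nothing forces the reduction to use $\log_0^c$, or to use only $d$ outputs. This suggests a question: **how close to the geodesic Bayes risk can least squares with $k$ outputs come, and which encoding of the labels gets there?**

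**Contributions.**

1. We determine the exact exponent of the best risk ratio throughout the range $d\le k=o(R)$. The lower bound allows every bounded measurable encoder and every decoder.
2. We show that the HRF is not optimal even for $k=d$. Poincaré, Klein and hyperboloid coordinates do not improve its exponent, but a smooth folded chart does.
3. We find the exact growth of $k$ needed for a bounded ratio and for a ratio tending to one. Under the example truncation schedule of [3], the latter condition is $k_t/\log t\to\infty$.

Our results concern the target that least squares converges to. They apply to Transformers and to any other regressor, and they do not use the theorems of [3].

## 2 RELATED WORKS

**Hyperbolic Regression.** It is known that tangent averages differ from intrinsic ones. The survey [2] shows the tangent average of two points drifting away from their midpoint, and [22] bounds the distortion of pairwise distances in one tangent space. Kernel estimators with geodesic excess-risk guarantees appear in [19, 17]. They rest on least squares in an infinite-dimensional space of label features. We know of no earlier determination of the best risk ratio with $k$ features.

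**Surrogates and Sketches.** The convex calibration dimension [18] measures how many outputs an exactly consistent convex surrogate needs on a finite label set. Learning from finitely many generalized moments is studied in [12], and randomized linear sketches for clustering in [5]. Our Lemma 6 adapts the equivalence between instance-optimal decoding and null space properties [6].

**Embeddings and Codes.** Our packing argument uses the homothety trick of Danzer and Grünbaum [7]. The folded chart draws on thick embeddings [13] and iterated snowflake constructions [4, 8]. Encoding a real number by a long folded curve goes back to Shannon [20], and our curve is the reflected Gray code [11]. The threshold for ratio one uses Alon's rank bound [1], the Johnson–Lindenstrauss lemma [15], and the negative type of hyperbolic distance [9, 16].

## 3 EXTENDING THE HRF TO GENERAL LABEL ENCODINGS

Risk ratios do not change when distances are rescaled. We therefore work in the space $\mathbb H^d$ of curvature $-1$, with distance $d_H$ and $d\ge2$. Labels of norm at most $M$ in the Poincaré ball $\mathbb D_c^d$ then fill the closed ball $B_R$ of radius

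$$R=2\tanh^{-1}(M\sqrt c).$$

Throughout, $R\ge1$ and $n=d-1$. The letter $C$ denotes positive constants depending only on $d$.

### 3.1 A Motivating Example

Take $y,y'$ at distance $R$ from the origin, in orthogonal directions. Their logarithms are $\sqrt2R$ apart, whereas $d_H(y,y')=2R-\log2+o(1)$.

Let $Y=y'$ with probability $e^{-R}$, and let $Y=y$ otherwise. Predicting $y$ has geodesic risk at most $4R^2e^{-R}$. The HRF lies at radius $R-o(1)$ and at angle $(1+o(1))e^{-R}$ from $y$. By the law of cosines, its risk tends to $4\operatorname{arsinh}^2(1/4)\approx0.245$. Thus an exponentially rare label causes a constant error, even with unlimited data.

### 3.2 Preliminaries on Geodesic Regression

For a compactly supported probability measure $\mu$, put

$$F_\mu(p)=\int d_H(p,y)^2\,d\mu(y),\qquad m_\mu=\arg\min F_\mu,\qquad \sigma_\mu^2=F_\mu(m_\mu).$$

The point $m_\mu$ is the Fréchet mean. For $(X,Y)\sim\rho$, the geodesic risk of a predictor is $\mathcal E(f)=\mathbb E\,d_H(f(X),Y)^2$. The Bayes risk is $\mathcal E^*=\mathbb E\,\sigma^2_{\rho(\cdot|X)}$.

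### 3.3 Generalized Least-Squares Heads

A *head with $k$ outputs* consists of a bounded Borel encoder $\phi:B_R\to\mathbb R^k$ and an arbitrary decoder $\psi:\mathbb R^k\to\mathbb H^d$. Least squares on the encoded labels has population solution $u_\rho(x)=\mathbb E[\phi(Y)\mid X=x]$, and the prediction is $\psi(u_\rho(x))$. The HRF corresponds to $(\log_0,\exp_0)$.

Write $\mu\phi=\int\phi\,d\mu$. The *price* $\Lambda(\phi,\psi)$ is the least $\Lambda\ge1$ such that

$$F_\mu\big(\psi(\mu\phi)\big)\le\Lambda\,\sigma_\mu^2\quad\text{for every probability measure }\mu\text{ on }B_R,\tag{1}$$

and it is infinite if no such number exists. For a Borel decoder, (1) is equivalent to $\mathcal E(\psi\circ u_\rho)\le\Lambda\mathcal E^*$ for every $\rho$. One direction follows by conditioning on $X$, and the other by taking $Y$ independent of $X$.

Let $\Lambda_k(R)$ be the infimum of the price over all heads with $k$ outputs. It is nonincreasing in $k$. Its Euclidean analogue equals $1$ as soon as $k\ge d$.

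## 4 THEORETICAL ANALYSIS

**Theorem 1.** *Fix $d\ge2$. If $k<d$, then $\Lambda_k(R)=\infty$. If $R\to\infty$ and $k=k(R)\ge d$, the following hold.*

*(i) If $k/R\to0$, then*
$$\log\Lambda_k(R)=(1+o(1))\,\frac{(d-1)R}{k}.$$

*(ii) $\Lambda_k(R)=O(1)$ if and only if $\liminf k/R>0$.*

*(iii) $\Lambda_k(R)\to1$ if and only if $k/R\to\infty$.*

*All upper bounds are achieved by continuous encoders.*

*Proof.* See Appendix B.

The proof also gives bounds for every $R\ge1$ and $k\ge d$. With $T=nR/k$ and $T'=R/\lfloor(k-1)/n\rfloor$,

$$\frac{e^{T}}{C(1+T)^2}\;\le\;\Lambda_k(R)\;\le\;C(1+T')^2e^{T'}.\tag{2}$$

The usual coordinate systems miss the optimal exponent.

**Proposition 2.** *Suppose that, on the boundary sphere of $B_R$, the encoder $\phi$ is an affine function of the unit direction from the origin. Then $\Lambda(\phi,\psi)\ge e^R/(CR^2)$ for every decoder. This covers the logarithmic map and the Poincaré, Klein and hyperboloid coordinates. Moreover, $\Lambda(\log_0,\exp_0)\le CRe^R$.*

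For the schedule $M_t=(1-t^{-\alpha})/\sqrt c$ considered in [3], with $\alpha>0$, we have $e^R=2t^\alpha-1$. Substitution gives the following.

**Corollary 3.** *For labels of norm at most $M_t$, the HRF has price $t^{\alpha+o(1)}$. For fixed $k\ge d$, the optimal price is $t^{\alpha(d-1)/k+o(1)}$. Heads with $k_t$ outputs can have price tending to one if and only if $k_t/\log t\to\infty$.*

**Interpretation of the exponent.** The ball $B_R$ contains about $e^{(d-1)R}$ well-separated labels. In $\mathbb R^k$, two of their codes must be within a fraction $e^{-(d-1)R/k}$ of the extent of the whole code. Contamination of that probability can make the two labels indistinguishable. Theorem 1 says that this obstruction alone determines the exponent.

Distortion estimates do not reach this bound. An encoder of bi-Lipschitz distortion $K$ guarantees price $O(K^2)$, and for fixed $k$, packing forces $K\ge e^{(d-1)R/k-O(\log R)}$. That route gives at best twice the correct exponent. We avoid the loss by making the error in the encoded mean quadratic in the spread of the labels.

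**Remark 4 (Sequences).** Parts (i)–(iii) also hold for sequences of any fixed length $L$, with the summed loss and $kL$ outputs, even if the encoder mixes tokens. The upper bounds apply token by token. The proof of Lemma 9, applied to $N^L$ sequences in $\mathbb R^{kL}$, loses only a factor $L$. For necessity in (iii), freeze all tokens but one.

The next lemma passes from population solutions to trained regressors.

**Lemma 5 (Estimated Outputs).** *Let $\phi$ be continuous, let $\psi$ take values in $B_R$, and suppose $\Lambda=\Lambda(\phi,\psi)<\infty$. For each $\eta>0$ there are a Borel decoder $\psi_\eta$ and a constant $K$ such that, for every $\rho$ and every measurable $\hat u$,*
$$\mathcal E(\psi_\eta\circ\hat u)\le\Lambda\mathcal E^*+\eta+K\,\mathbb E|\hat u(X)-u_\rho(X)|^2.$$

The last expectation is the excess least-squares risk. Hence any consistent least-squares learner achieves the price asymptotically, up to an arbitrarily small additive error.

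The proof of Theorem 1 has five steps. We first remove the decoder from the problem and then prove the packing bound. We match it by folding for fixed $k$ and by Gray codes for growing $k$. The last step locates the threshold for price one.

## 5 CONCLUSION & FUTURE WORKS

The cost of least squares in hyperbolic space is governed by $(d-1)R/k$, the logarithmic volume of the label space per output. The logarithmic map does not attain this cost, and a folded chart of the same dimension does.

We have not determined the subexponential factors for fixed $k$, or the value of the price when $k$ is proportional to $R$. Lemma 14 limits how fast the price can approach one, but Lemma 15 gives no matching rate. The sample and computational costs of the optimal heads also remain open.

# Appendix

## A FUNDAMENTALS OF HYPERBOLIC GEOMETRY

**Law of Cosines.** Points at radii $r,r'$ and angle $\theta$ have distance $D$ given by

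$$\cosh D=\cosh(r-r')+2\sinh r\,\sinh r'\,\sin^2(\theta/2).\tag{3}$$

For two points at radius $R$ with unit directions $\omega,\omega'$, this becomes $\sinh(D/2)=\frac12|\omega-\omega'|\sinh R$.

**Half-Space Model.** Points are $z=(x,h)\in\mathbb R^n\times(0,\infty)$, the metric is $|dz|^2/h^2$, and $B_R$ is centered at $(0,1)$. The distance $D$ between $(x,h)$ and $(x',h')$ satisfies

$$4\sinh^2\frac D2=\frac{|x-x'|^2}{hh'}+4\sinh^2\Big(\frac12\log\frac h{h'}\Big).\tag{4}$$

The function $\log h$ is $1$-Lipschitz. Points within distance $r$ of $(x,h)$ have horizontal coordinate within $h\sinh r$ of $x$.

A unit-speed geodesic has $|z'|=|z''|=h$. In terms of Euclidean derivatives, therefore,

$$|(\phi\circ z)''|\le h^2\|D^2\phi\|+h\|D\phi\|.\tag{5}$$

For $S\ge1$, set $W_S=\{z:|z|\le1,\ h\ge e^{-S}\}$. This is the intersection of a hyperbolic half-space and a horoball, so it is convex. It is compact and has diameter at most $4S$.

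**Fréchet Means.** The mean $m_\mu$ is unique and lies in every closed convex set carrying $\mu$ [21]. Its first-order condition is $\int\log_{m_\mu}(y)\,d\mu=0$.

Say that a smooth map $\phi$ has *acceleration at most $A$* on a convex set if its second derivative along every unit-speed geodesic in that set has norm at most $A$. The linear term in Taylor's formula at $m_\mu$ integrates to zero, so

$$|\mu\phi-\phi(m_\mu)|\le A\sigma_\mu^2/2.\tag{6}$$

## B DETAILED PROOF OF THEOREM 1

### B.1 Step 1: Removing the Decoder

For an encoder $\phi$ on a compact set $W\subset\mathbb H^d$, let $\Gamma(\phi)$ be the least constant, possibly infinite, such that

$$d_H(p,q)^2\le\Gamma(\phi)\big(F_\mu(p)+F_\nu(q)\big)$$

for all $p,q\in W$ and all probability measures $\mu,\nu$ on $W$ with $\mu\phi=\nu\phi$.

For continuous $\phi$ on $B_R$, define the *least-variance decoder* as follows. Given $u$, choose $\nu$ minimizing $\sigma_\nu$ subject to $\nu\phi=u$, and return $m_\nu$. A minimizer exists by weak compactness whenever the constraint is feasible. Otherwise return the origin.

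**Lemma 6.** *Every head satisfies $\Lambda(\phi,\psi)\ge\Gamma(\phi)/8$. If $\phi$ is continuous, the least-variance decoder has price at most $2+4\Gamma(\phi)$.*

*Proof.* Suppose the price $\Lambda$ is finite. Let $\mu\phi=\nu\phi$ and $z=\psi(\mu\phi)$. Minkowski's inequality gives
$$d_H(p,z)\le\sqrt{F_\mu(p)}+\sqrt{F_\mu(z)}\le2\sqrt{\Lambda F_\mu(p)}.$$
The same holds for $q$ and $\nu$. Adding and squaring proves the first claim.

For the second, the selected measure $\nu$ has $\sigma_\nu\le\sigma_\mu$. Hence $d_H(m_\mu,m_\nu)^2\le2\Gamma(\phi)\sigma_\mu^2$. Now use $F_\mu(m_\nu)\le2\sigma_\mu^2+2d_H(m_\mu,m_\nu)^2$. □

**Lemma 7.** *Suppose $\phi$ has acceleration at most $A$ on $W_S$ and satisfies $|\phi(p)-\phi(q)|\ge\tau\min\{1,d_H(p,q)\}$ there. Then $\Gamma(\phi)\le C(1+S^2A/\tau)$.*

*Proof.* If $\mu\phi=\nu\phi$, then (6) gives
$$d_H(m_\mu,m_\nu)^2\le16S^2\min\{1,d_H(m_\mu,m_\nu)\}\le\frac{8S^2A}{\tau}(\sigma_\mu^2+\sigma_\nu^2).$$
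Also $\sigma_\mu^2\le F_\mu(p)$ and $d_H(p,m_\mu)\le2\sqrt{F_\mu(p)}$, and likewise for $q,\nu$. The triangle inequality finishes the proof. □

**Lemma 8.** *Let $0<\beta\le1$ and $S=(1+\beta)R$. There is a continuous $\Theta:B_R\to W_S$ such that $\Gamma(\phi\circ\Theta)\le\beta^{-2}\Gamma(\phi)$ for every encoder $\phi$ on $W_S$.*

*Proof.* Write $z=e^u\omega$ with $|\omega|=1$. The metric becomes $(du^2+|d\omega|^2)/\omega_d^2$. Define
$$\Theta(z)=e^{\min\{u,\beta u\}-\beta R}\,\omega.$$
This homeomorphism of the half-space multiplies path lengths, and hence distances, by factors between $\beta$ and $1$.

On $B_R$ we have $\cosh u/\omega_d\le\cosh R$. Thus $u\le R$ and $\omega_d\ge e^{-R}$, and also $h\ge e^{-R}$. It follows that $\Theta(B_R)\subset W_S$. Pushing $\mu,\nu$ forward by $\Theta$ gives the inequality. □

### B.2 Step 2: The Packing Bound

Suppose $\mu$ and $\nu$ have the same encoded mean and give mass at least $1-\lambda$ to $y$ and $y'$ respectively. Then $F_\mu(y)$ and $F_\nu(y')$ are at most $4\lambda R^2$. By Lemma 6,

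$$\Lambda(\phi,\psi)\ge\frac{d_H(y,y')^2}{64\lambda R^2}.\tag{7}$$

**Lemma 9.** *The lower bound in (2) holds. If $k<d$, then $\Lambda_k(R)=\infty$.*

*Proof.* Put $D=2R/(1+T)$. By (3), boundary points whose directions are at least $2e^{D/2-R}$ apart have distance at least $D$. We can therefore choose $D$-separated points $y_1,\dots,y_N$ with $N\ge2$ and $N\ge C^{-1}e^{n(R-D/2)}$.

Let $P$ be the convex hull of their codes, and take $N^{-1/k}<\lambda<1$. The $N$ sets
$$(1-\lambda)\phi(y_i)+\lambda P$$
lie in $P$. Each has at least a fraction $\lambda^k>1/N$ of its volume, measured in its affine hull. So two of them intersect.

A common point gives two measures to which (7) applies. Letting $\lambda\downarrow N^{-1/k}$ yields
$$\Lambda(\phi,\psi)\ge\frac{N^{1/k}}{16(1+T)^2}\ge\frac{e^{T-1}}{C(1+T)^2}.$$

Now let $k<d$. For $\omega\in S^{d-1}$, let $\mu_\omega$ be uniform on the ball of radius $\varepsilon<R/2$ about $\exp_0(R\omega/2)$. The map $\omega\mapsto\mu_\omega\phi$ is continuous because $\phi$ is bounded. By the Borsuk–Ulam theorem it agrees at two antipodal points. Thus $\Gamma(\phi)\ge R^2/(2\varepsilon^2)$ for all small $\varepsilon$, and Lemma 6 applies. □

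### B.3 Step 3: Folded Charts for Fixed $k$

Fix $k\ge d$ and put $l=k-n\ge1$. In this step, write points of $\mathbb R^k$ as $(x,y)\in\mathbb R^n\times\mathbb R^l$. We first magnify a thin slab in all directions and fold it into a thicker slab. The magnification is, up to a constant, the largest that volume allows.

**Lemma 10.** *There is an absolute constant $K\ge1$ with the following property. For each integer $b\ge2$, put $Q=2b^k$ and $\lambda_\pm=K^{\pm nl}b^l$. There is a smooth diffeomorphism $G$ of $\mathbb R^k$ such that:*

*(a) $G$ is the identity outside $\{\|y\|_\infty\le1\}$;*

*(b) $DG$, $(DG)^{-1}$ and $D^2G$ are bounded;*

*(c) on $\{\|y\|_\infty\le1/Q\}$, all singular values of $DG$ lie in $[\lambda_-,\lambda_+]$.*

*Proof.* **A planar fold.** Take the vertical segments $\{i/2\}\times[-b/4,b/4]$, $i\in\mathbb Z$. Join consecutive segments alternately at the top and bottom by congruent copies of one fixed convex cap of height at most $1/4$. Choose the cap so that the resulting square wave is smooth and its first coordinate is nondecreasing.

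Parametrize this curve at constant speed by $\zeta$, with $\zeta(s+b)=\zeta(s)+(1,0)$. One period has length $b+O(1)$, so the speed is bounded above and below by absolute constants.

Let $\zeta^\perp$ be the left unit normal. The caps and the spacing do not depend on $b$. Hence, for a small absolute $\varepsilon>0$,
$$\Phi(s,v)=\zeta(s)+\varepsilon v\,\zeta^\perp(s)$$
embeds $\mathbb R\times[-1,1]$ in $\mathbb R\times[-b,b]$, with singular values in $[1/K,K]$ for an absolute $K$. It satisfies
$$\Phi(s+b,v)=\Phi(s,v)+(1,0).\tag{8}$$

The map $\Phi$ is isotopic to $(s,v)\mapsto(s/b,v)$ through embeddings into the same strip that satisfy (8). To see this, consider the curves $(1-a)\zeta(s)+a(s/b,0)$ for $0\le a\le1$. All are embedded, since for $a>0$ the first coordinate has positive derivative. By periodicity and compactness, they have embedded normal tubes of a common positive width. Shrink $\varepsilon$ to that width, deform the curve, and then widen the straight tube.

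**Folding every coordinate.** For $i=1,\dots,n$ in turn, and for each $j=1,\dots,l$, apply the map $b^{i-1}\Phi(\,\cdot\,/b^{i-1})$ in the $(x_i,y_j)$-plane. Before this operation $|y_j|\le b^{i-1}$, and afterwards $|y_j|\le b^i$. The composition is an embedding
$$E:\mathbb R^n\times[-1,1]^l\to\mathbb R^n\times[-b^n,b^n]^l$$
with singular values in $[K^{-nl},K^{nl}]$.

By (8), each fold involving $x_i$ divides a shift in that coordinate by $b$, provided the shift is a multiple of $b^i$. Thus $E(z+b^ke_i)=E(z)+b^ne_i$.

On the slab $\|y\|_\infty\le1/Q$, define $G(z)=E(Qz)/(2b^n)$. This map satisfies (c), commutes with translations by $\mathbb Z^n$, and takes values in $\|y\|_\infty\le1/2$.

**Extension.** The planar isotopies deform $G$ to $(x,b^ly)$, which deforms linearly to the inclusion. All intermediate maps are embeddings into $\|y\|_\infty\le1/2$ that commute with $\mathbb Z^n$.

They therefore define an isotopy of a compact slab in $(\mathbb R^n/\mathbb Z^n)\times(-1,1)^l$. By the isotopy extension theorem [14, Ch. 8], it extends to a compactly supported isotopy of that manifold. Lift this isotopy starting from the identity, and extend it by the identity to $\mathbb R^k$. Its final map satisfies (a), and compactness of the support in the quotient gives (b). □

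**Lemma 11.** *For fixed $k\ge d$, $\ \limsup_{R\to\infty}R^{-1}\log\Lambda_k(R)\le n/k$.*

*Proof.* Take $b$ large enough that $\lambda_+\le Q/2$. Constants $C_b$ may depend on $b,k,d$, but not on $S$. Put
$$G_i(z)=Q^{-i}G(Q^iz),\qquad H=G_0\circ G_1\circ\dots\circ G_J,\qquad J=\lfloor S/\log Q\rfloor+1.$$
Identify $(x,h)\in W_S$ with $(x,h,0,\dots,0)\in\mathbb R^k$, and let $\phi$ be the restriction of $H$.

**Derivatives.** Say that a point has level $j$ if $Q^{-j-1}<\|y\|_\infty\le Q^{-j}$. Points of $W_S$ have levels $0\le j\le S/\log Q$.

Consider a point of level $j\in[0,J]$. The maps $G_i$ with $i>j$ fix a neighborhood of it. Each $G_i$ preserves the slab $\|y\|_\infty\le Q^{-i}$. Consequently, every $G_i$ with $i<j$ is evaluated in $\|y\|_\infty\le Q^{-i-1}$, where (c) applies. Only $G_j$ needs the cruder first-derivative bounds in (b). Hence
$$\|DH\|\le C_b\lambda_+^j,\qquad\|(DH)^{-1}\|\le C_b\lambda_-^{-j}.\tag{9}$$
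These bounds also hold at level $-1$, where $H$ is the identity.

Since $\|D^2G_i\|\le C_bQ^i$, the chain rule gives
$$\|D^2H\|\le C_b\sum_{i=0}^j\lambda_+^iQ^i\lambda_+^{2(j-i)}\le2C_b(\lambda_+Q)^j.$$
As $h\le Q^{-j}$ and $\lambda_+\le Q$, (5) shows that $\phi$ has acceleration at most $C_b$.

**Separation.** Let $z=(x,h)$ and $z'$ belong to $W_S$, with $z$ of level $j$. The diffeomorphism $H$ pulls the straight segment from $H(z)$ to $H(z')$ back to a path from $z$ to $z'$.

An initial piece of this path, of Euclidean length at least $\min\{|z-z'|,h/2\}$, stays within $h/2$ of $z$. Its points have levels $j-1$, $j$ or $j+1$. Also, $d_H(z,z')\le2|z-z'|/h$ when $|z-z'|\le h/2$. Therefore (9) gives
$$|H(z)-H(z')|\ge C_b^{-1}(\lambda_-/Q)^j\min\{1,d_H(z,z')\}\ge C_b^{-1}e^{-\theta_bS}\min\{1,d_H(z,z')\},$$
where
$$\theta_b=\frac{\log(2K^{nl}b^n)}{\log(2b^k)}.$$

Lemma 7 yields $\Gamma(\phi)\le C_bS^2e^{\theta_bS}$. Lemma 8 with $\beta=1/R$, followed by Lemma 6, gives $\Lambda_k(R)\le C_bR^4e^{\theta_bR}$. Since $K$ does not depend on $b$, we have $\theta_b\to n/k$ as $b\to\infty$. □

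### B.4 Step 4: Gray Codes for Growing $k$

Fix integers $b\ge2$ and $m\ge1$. For an integer $s=\sum_{j=0}^{m-1}a_jb^j$ with digits $0\le a_j<b$, put
$$\gamma_j(s)=\begin{cases}a_j,&\lfloor s/b^{j+1}\rfloor\text{ even},\\ b-1-a_j,&\lfloor s/b^{j+1}\rfloor\text{ odd}.\end{cases}$$
The digits can be recovered from the top down, so $\gamma=(\gamma_j)_j$ is injective.

Say that the step from $s-1$ to $s$ has *order $j$* if $b^j$ is the largest power of $b$ dividing $s$. This step changes only $\gamma_j$, by $(-1)^{\lfloor s/b^{j+1}\rfloor}$. Thus the direction of $\gamma_j$ reverses only at steps of higher order. Linear interpolation gives a self-avoiding lattice path $\gamma:[0,b^m-1]\to[0,b-1]^m$.

**Lemma 12.** *Let $I,J\subset[0,b^m-1]$ be intervals of length at most $\lambda$, at distance $g\ge120\lambda>0$. For some $j$, the intervals $\gamma_j(I)$ and $\gamma_j(J)$ are at distance at least $\frac14\min\{1,g\}$.*

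*Proof.* Disjoint lattice edges are at $\ell_\infty$-distance at least one. Edges of the path that meet are equal or consecutive. Hence
$$\|\gamma(s)-\gamma(s')\|_\infty\ge\tfrac12\min\{1,|s-s'|\}.$$
Each coordinate is $1$-Lipschitz, so this proves the claim when $\lambda\le1/8$.

If $\lambda>1/8$, enlarge both intervals to have integer endpoints. Their lengths are now at most $\lambda'=17\lambda$, and the gap between them has length at least $6\lambda'$. Let $j$ be the highest order of a step in the gap. Then $\gamma_j$ is monotone on the gap, and it moves once for each multiple of $b^j$ there.

Suppose $r=\lambda'/b^j\ge1$. Then $\gamma_j$ moves at least $\lfloor6r\rfloor$ across the gap and at most $\lceil r\rceil$ on either interval. The images are at distance at least $\lfloor6r\rfloor-2\lceil r\rceil\ge1$.

Suppose $r<1$. Each interval contains at most one step of order at least $j$. If that step has order $j$, it has the same direction as the order-$j$ steps in the gap. Otherwise $\gamma_j$ is constant on the interval. So $\gamma_j$ is monotone across both intervals and the gap, and the images are again at distance at least one. □

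**Lemma 13.** *For every $m\ge1$ there is a continuous $\phi:W_S\to\mathbb R^{1+nm}$ with $\Gamma(\phi)\le Ce^{S/m}$. Consequently, the upper bound in (2) holds.*

*Proof.* Take $b=\lceil(2e^S+1)^{1/m}\rceil\le4e^{S/m}$. Put $s_i=e^S(x_i+1)$ and
$$\phi(x,h)=\big(\log h,\gamma(s_1),\dots,\gamma(s_n)\big).$$

Let $\mu\phi=\nu\phi$, and take distinct points $p=(x,h)$ and $q=(x',h')$ of $W_S$. By symmetry, assume $h\ge h'$. Write
$$D=d_H(p,q),\qquad v=F_\mu(p)+F_\nu(q),\qquad a=\frac1{1000\sqrt n}.$$
We must show $D^2\le Cbv$, so we may assume $v\le a^2D^2$.

**A separating coordinate.** The function $\log h$ is $1$-Lipschitz and has the same mean under both measures. Thus $\log(h/h')\le2\sqrt v\le2aD$. By (4),
$$|x-x'|\ge\sqrt{3hh'}\,\sinh(D/2)\ge he^{-aD}\sinh(D/2)\ge h\sinh(D/4).$$
Put $w=e^Sh\sinh(D/4)$, so that $w\ge D/4$. For some $i$ we have $|s_i(p)-s_i(q)|\ge w/\sqrt n$.

Let $I,J$ be the intervals of radius $4aw$ about $s_i(p),s_i(q)$, intersected with the domain of $\gamma$. Since $\sinh(aD)\le4a\sinh(D/4)$, they contain the $s_i$-coordinates of all points of $W_S$ within $aD$ of $p$ and $q$ respectively. Their lengths are at most $8aw$, and their distance is at least $992aw$. Lemma 12 gives a $j$ with
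$$\operatorname{dist}\big(\gamma_j(I),\gamma_j(J)\big)\ge C^{-1}\min\{1,w\}.\tag{10}$$

**A quadratic error bound.** Let $f=\gamma_j\circ s_i$. For $z\in W_S$ and $r=d_H(p,z)$, we claim
$$\operatorname{dist}\big(f(z),\gamma_j(I)\big)\le Cb\min\{1,w\}\,r^2/D^2.\tag{11}$$
The left side vanishes for $r\le aD$ and is always at most $b$. This proves (11) when $w\ge1/4$.

If $w<1/4$, then $D^2\le D\le4w$. For $r>1$, the left side is at most $b\le4bwr^2/D^2$. For $aD<r\le1$, it is at most
$$e^Sh\sinh r\le8wr/D\le8wr^2/(aD^2).$$
This proves (11). The same bound holds for $q$ and $J$, because $h'\le h$.

Distance to an interval is convex, and $\mu f=\nu f$. Integrating (11) and its counterpart, and comparing with (10), gives $D^2\le Cbv$.

To obtain (2), take $m=\lfloor(k-1)/n\rfloor$. Apply Lemma 8 with $\beta=1/(1+T')$, and then Lemma 6. □

### B.5 Step 5: The Threshold for Price One

We use the following theorem of Alon [1]. Let a real $N\times N$ matrix have diagonal entries at least $1/2$ and off-diagonal entries at most $\eta$ in absolute value, where $N^{-1/2}\le\eta<1/4$. Then its rank is at least $c_0\log N/(\eta^2\log(1/\eta))$, for an absolute $c_0>0$.

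**Lemma 14.** *There are absolute constants $R_0,c_1>0$ such that, for $R\ge R_0$ and $e^{-R/10}\le\eta\le1/5$,*
$$k\le\frac{c_1R}{\eta^2\log(1/\eta)}\quad\Longrightarrow\quad\Lambda_k(R)\ge1+\frac{\eta^2}{500}.$$

*Proof.* Let $N=\lfloor e^{R/4}\rfloor$. On a great circle of the boundary of $B_R$, place $y_j$ at angle $2\pi j/N$ and $y_j'$ at angle $2\pi j/N+e^{-R/2}$.

By (3), points at radii $R$ and $r\in[3R/4,R]$, with angle $\theta\in[e^{-R/2},\pi]$, have distance
$$R+r+2\log\sin(\theta/2)+O(e^{-R/2}).\tag{12}$$
It follows that
$$d_H(y_i,y_j')-d_H(y_i,y_j)=\begin{cases}R+O(1),&j=i,\\O(e^{-R/4}),&j\ne i.\end{cases}\tag{13}$$

**Two indistinguishable measures.** Given $\phi$, let $V\subset\mathbb R^N$ be the row space of the matrix with columns $\phi(y_j')-\phi(y_j)$. Then $\dim V\le k$. For $c_1$ small enough, Alon's theorem shows that some standard basis vector $e_i$ is at $\ell_\infty$-distance more than $\eta$ from $V$. By duality, there is $a\perp V$ with $\|a\|_1=1$ and $a_i>\eta$.

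The positive and negative parts $\mu_0,\nu_0$ of $\sum_ja_j(\delta_{y_j'}-\delta_{y_j})$ are probability measures with the same encoded mean. So are
$$\mu=\tfrac78\delta_{y_i}+\tfrac18\mu_0,\qquad\nu=\tfrac78\delta_{y_i}+\tfrac18\nu_0.$$
Let $r_\mu$ and $v_\mu$ be the mean and variance of $d_H(y_i,Y)$ under $\mu$, and define $r_\nu,v_\nu$ likewise. Both means are at most $R/4$. By (13), $|r_\mu-r_\nu|\ge\eta R/10$ for large $R$.

**No prediction suits both.** For every $z$, the reverse triangle inequality gives
$$F_\mu(z)\ge v_\mu+\big(d_H(y_i,z)-r_\mu\big)^2.$$
Evaluating $F_\mu$ at radius $R-r_\mu$ on the ray to $y_i$, and using (12), gives $\sigma_\mu^2\le v_\mu+O(Re^{-R/2})$. The same bounds hold for $\nu$.

Hence every $z$ has excess risk at least $(\eta R/20)^2-O(Re^{-R/2})$ under one of the two measures. Both Bayes risks are at most $R^2$, as one sees by predicting the origin. Since $\eta^2\ge e^{-R/5}$, the claim follows. □

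**Lemma 15.** *For every $\varepsilon>0$ there is $C_\varepsilon$, depending only on $\varepsilon$ and $d$, such that $\Lambda_k(R)\le1+\varepsilon$ whenever $k\ge C_\varepsilon R$.*

*Proof.* For $0<\eta<1$ we build a continuous encoder with three parts and at most $C_\eta R$ outputs.

**Coarse location.** Use Lemmas 13 and 8 with $m=\lceil R\rceil$ and $\beta=1$. This part has $O(R)$ outputs and $\Gamma\le C$.

**Small scales.** Fix a smooth $\chi$ supported in $[-2,2]$ and equal to one on $[-1,1]$. Include $\log h$ and the functions
$$\chi(\log h-j)\cos(e^{-j}x_i),\qquad\chi(\log h-j)\sin(e^{-j}x_i),$$
for $1\le i\le n$ and integers $|j|\le R+1$. By (5), each has acceleration at most $C$.

If $p,q\in B_R$ and $d_H(p,q)\le1/10$, one of these outputs differs at $p$ and $q$ by at least $d_H(p,q)/C$. To see this, choose $j$ nearest to the logarithmic height of $p$ and use (4).

**Larger scales.** The kernel $e^{-\lambda d_H}$ is positive definite for every $\lambda>0$, because $d_H$ has negative type [9, 16]. Since
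$$\sqrt r=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-\lambda r})\lambda^{-3/2}\,d\lambda,$$
there is a Hilbert-space-valued map $\Psi$ with $\|\Psi(y)-\Psi(y')\|^2=\sqrt{d_H(y,y')}$.

For a finitely supported signed measure $\xi$ of total mass zero, and for any $z\in\mathbb H^d$, we obtain
$$\begin{aligned}\|\xi\Psi\|^2&=\frac1{4\sqrt\pi}\int_0^\infty\Big(\iint e^{-\lambda d_H}\,d\xi\,d\xi\Big)\frac{d\lambda}{\lambda^{3/2}}\\&\ge\frac1{4\sqrt\pi}\int_0^\infty\Big(\int e^{-\lambda d_H(z,y)}\,d\xi(y)\Big)^2\frac{d\lambda}{\lambda^{3/2}}.\end{aligned}\tag{14}$$
The inequality is Cauchy–Schwarz for each positive definite kernel.

Cover $B_R$ by open balls of radius $\eta$ whose set of centers $Z$ satisfies $\log|Z|\le C(R+\log(1/\eta))$. A subordinate continuous partition of unity rounds each $y$ to a random $\tilde y\in Z$ within distance $\eta$.

The Johnson–Lindenstrauss lemma [15] gives a linear map into dimension $O(\eta^{-2}\log N)$ that preserves the squared norms of $N$ given vectors within factors $1\pm\eta$. Apply it to the pairwise sums and differences of the normalized chords of $\Psi(Z)$. By polarization, the resulting map $P$ satisfies
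$$|\langle Pa,Pa'\rangle-\langle a,a'\rangle|\le\eta\|a\|\|a'\|\tag{15}$$
for all chords $a,a'$. The third part of the encoder is $y\mapsto\mathbb E\,P\Psi(\tilde y)$.

**Analysis.** Use the least-variance decoder, and suppose the lemma fails for some $\varepsilon$. Then along a sequence with $\eta\to0$ and varying $R$, there are $\mu,\nu$ with equal encoded means such that
$$\sigma_\nu\le\sigma:=\sigma_\mu,\qquad F_\mu(q)>(1+\varepsilon)\sigma^2,\qquad\text{where }p=m_\mu,\ q=m_\nu.$$

The first part of the encoder gives $d_H(p,q)\le C\sigma$. For small $\sigma$, the second part and (6) improve this to $d_H(p,q)\le C\sigma^2$, so that $F_\mu(q)\le(\sigma+C\sigma^2)^2$. Therefore $\sigma$ is bounded away from zero along the sequence.

Take independent $Y\sim\mu$ and $Y'\sim\nu$, and put $a=\Psi(\tilde Y)-\Psi(\tilde Y')$. The third part gives $P\,\mathbb Ea=0$. Averaging (15) over two independent copies of $a$ yields
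$$\|\mathbb Ea\|^2\le\eta\,\mathbb E\|a\|^2\le\eta\sqrt{C\sigma+2\eta}.$$
Apply (14) and replace $\lambda$ by $\lambda/\sigma$. Uniformly in $z$,
$$\int_0^\infty\Big(\mathbb Ee^{-\lambda d_H(z,\tilde Y)/\sigma}-\mathbb Ee^{-\lambda d_H(z,\tilde Y')/\sigma}\Big)^2\frac{d\lambda}{\lambda^{3/2}}\longrightarrow0.\tag{16}$$

Define $(U,V)=\sigma^{-1}\big(d_H(q,Y),d_H(p,Y)\big)$, and define $(U',V')$ in the same way from $Y'$. These pairs are bounded in $L^2$. Along a subsequence they converge in law to square-integrable pairs $(U_\infty,V_\infty)$ and $(U'_\infty,V'_\infty)$.

Rounding changes each variable by at most $\eta/\sigma\to0$. By (16) with $z=q$ and Fatou's lemma, $U_\infty$ and $U'_\infty$ have the same Laplace transform, and hence the same law. Taking $z=p$ gives the same conclusion for $V_\infty$ and $V'_\infty$.

Finally, $|U-V|\le C$, so $U^2-V^2$ is bounded in $L^2$ and uniformly integrable. The same holds for the primed pair. Thus $\mathbb E[U^2-V^2]$ and $\mathbb E[U'^2-V'^2]$ have the same limit. The first exceeds $\varepsilon$, while the second is at most zero because $q$ minimizes $F_\nu$. This is a contradiction. □

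### B.6 Other Technical Proofs

*Proof of Theorem 1.* Lemma 9 treats $k<d$. Lemmas 9 and 13 give (2).

In (i) we have $T\to\infty$, so (2) gives $\log\Lambda_k(R)\ge(1-o(1))T$. For the upper bound, every sequence has a subsequence on which $k$ is constant or tends to infinity. In the first case use Lemma 11. In the second, $T'/T\to1$, and (2) applies.

Part (ii) follows from (2) and $T\le T'\le2T$.

Sufficiency in (iii) is Lemma 15. If $k/R$ is bounded along a subsequence, Lemma 14 with a small fixed $\eta$ keeps the price bounded away from one along it. All the encoders we constructed are continuous. □

*Proof of Proposition 2.* Choose boundary points at distance one, with directions $\omega,\omega'$. By (3), $|\omega-\omega'|\le Ce^{-R}$. Put $v=(\omega-\omega')/|\omega-\omega'|$, and define $\lambda$ by $\lambda/(1-\lambda)=|\omega-\omega'|/2$. Then
$$(1-\lambda)\omega+\lambda(-v)=(1-\lambda)\omega'+\lambda v.$$
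The corresponding two-point measures have the same encoded mean, and (7) gives the lower bound.

For the upper bound, use hyperboloid coordinates $(X_0,X)$. There $\log_0=f(X_0)X$, where $f(\cosh r)=r/\sinh r$. The function $f$ is smooth on $[1,\infty)$, and $|f^{(j)}(s)|\le C(1+\log s)s^{-1-j}$ for $j\le2$. Along a unit-speed geodesic, $(X_0,X)''=(X_0,X)$ and $|X_0'|,|X'|\le X_0$. So $\log_0$ has acceleration at most $CR$ on $B_R$.

The map $\exp_0$ is $(\sinh R/R)$-Lipschitz on the Euclidean ball of radius $R$. By (6), the HRF is within $Ce^R\sigma_\mu^2$ of $m_\mu$. It is also within $2R$ of $m_\mu$. Its squared distance from $m_\mu$ is therefore at most $CRe^R\sigma_\mu^2$, which proves the claim. □

*Proof of Lemma 5.* The set $\mathcal U$ of encoded means is compact. The quantities $\mu\phi$, $F_\mu(p)$ and $\sigma_\mu^2$ are weakly continuous in $\mu$. By weak compactness and (1), each $u\in\mathcal U$ has an $r_u>0$ such that
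$$|\mu\phi-u|<3r_u\quad\Longrightarrow\quad F_\mu(\psi(u))\le\Lambda\sigma_\mu^2+\eta.$$

Cover $\mathcal U$ by finitely many open balls with centers $u_i$ and radii $r_i=r_{u_i}$, and let $r=\min_ir_i$. Set $\psi_\eta(v)=\psi(u_i)$ for the first $i$ with $|v-u_i|<2r_i$. If there is no such $i$, return the origin.

When $|v-\mu\phi|<r$, such an $i$ exists and satisfies $|\mu\phi-u_i|<3r_i$. Otherwise the loss is at most $4R^2\le4R^2|v-\mu\phi|^2/r^2$. In both cases,
$$F_\mu(\psi_\eta(v))\le\Lambda\sigma_\mu^2+\eta+\frac{4R^2}{r^2}|v-\mu\phi|^2.$$
Take $\mu=\rho(\cdot|X)$ and $v=\hat u(X)$, and integrate. □
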